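# BUDGET-DEPENDENT MINIMAX RATES OF STOCHASTIC APPROXIMATION WHEN COUPLED SAMPLE PATHS DIVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted or steady-state cost is minimized with a black-box simulator that reports the cost of each period and whose seeds can be reused. Paths driven by common random numbers may separate exponentially fast, at rates bounded by a convex moment function $\Lambda$. We assume that the time increments of the mean cost have $k\ge2$ derivatives decaying at rate $\mu$, that $\mu$ or the discount rate $\rho$ is positive, and that the gradient is strongly monotone about the minimizer. Except in one degenerate case, we determine the minimax mean square error over this class, up to constant factors, as a function of the budget $C$. Its exponent is $(k-1)/(k-\chi^*)$, where $\chi^*$ is the largest admissible coupling order with $(k-1)\Lambda(\chi)\le(1-\chi)\mu+(k-\chi)\rho$. It is attained by a stochastic approximation algorithm that gives each time increment its own finite-difference width. For steady-state models whose paths have Lipschitz constant $O(e^{\lambda t})$, the minimax error has exact order $(\ln C/C)^{1-1/(k+\mu/\lambda)}$. This improves on both the Kiefer–Wolfowitz exponent $1-1/k$ and the exponent $1-1/(1+\mu/\lambda)$ of truncated perturbation analysis. The same exponent is minimax for uniformly ergodic Markov chains with smooth kernels and unobserved states. For bounded costs, the optimal rate is attained up to logarithms without knowing $\Lambda$ or $\mu$.

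**Key words.** stochastic approximation, common random numbers, gradient estimation, chaotic systems, minimax rate of convergence

**AMS subject classifications.** 62L20, 65C05, 62C20, 60J05

## 1. Introduction, Motivation, and Examples

A simulation model with parameter $\theta\in\mathbb R^r$ and seed $\omega$ produces costs $Z_0(\theta,\omega),Z_1(\theta,\omega),\dots$. We wish to minimize

$$\alpha(\theta)=(1-e^{-\rho})\sum_{t\ge0}e^{-\rho t}E[Z_t(\theta)]\quad(\rho>0),\qquad\text{or}\qquad \alpha(\theta)=\lim_{t\to\infty}E[Z_t(\theta)]\quad(\rho=0).\tag{1.1}$$

The usual tool is the stochastic approximation (SA) recursion

$$\theta_{n+1}=\pi_G(\theta_n-a_n\psi_n),\tag{1.2}$$

where $\psi_n$ estimates $\nabla\alpha(\theta_n)$ and $\pi_G$ projects onto a convex set $G$.

L'Ecuyer and Yin [16] determined how fast the mean square error (MSE) of $\theta_n$ decreases with the total computing budget $C$. For central finite differences (FD) they obtained the order $C^{-\eta}$, with three values of $\eta$. Independent runs give $2/3$. Common random numbers (CRN) give $4/5$ when the paths jump as functions of $\theta$ (their setup CRN1), and $1$ when the paths are Lipschitz (CRN2). The same three exponents appear in their finite-horizon, steady-state, and discounted tables, the last with a logarithmic factor.

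This agreement rests on the assumption that the coupling does not deteriorate on long runs. How fast may coupled paths separate before these exponents are lost, and what is the best rate afterwards?

EXAMPLE 1.1. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $X_{t+1}=3X_t+(\theta/2)\sin X_t+\xi_{t+1}$, where $|\theta|\le2$ and the $\xi_t$ are i.i.d. with a smooth positive density. The law of $X_t$ is smooth in $\theta$ and converges geometrically. Yet each step stretches a small discrepancy between coupled paths by a factor between 2 and 4. Short runs are biased, and long runs lose the benefit of CRN. □

EXAMPLE 1.2. With the same noise, let $X_{t+1}=L_{t+1}\sin X_t+\theta+\xi_{t+1}$, where the $\ln L_t$ are i.i.d. normal with mean $\lambda_0$ and variance $\sigma^2$. Discrepancies are bounded through products of the $L_t$, and
$$E^{1/2}[(L_1\cdots L_t)^{2\chi}]=e^{(\lambda_0\chi+\sigma^2\chi^2)t}.$$
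Low moments may decay while high ones explode, so no single growth rate describes these products. □

Accordingly, we assume that coupled costs at parameter distance $c$ differ in $L^2$ by $O(e^{\Lambda(\chi)t}c^\chi)$ for every $\chi\in[0,\bar\chi]$. Here $\bar\chi=0$, $1/2$, and $1$ correspond to no useful coupling, CRN1, and CRN2. We also assume that $E[Z_t-Z_{t-1}]$ and its first $k$ derivatives are $O(e^{-\mu t})$, and that $\nabla\alpha$ is strongly monotone about the minimizer. We show that the best worst-case exponent for procedures that observe only the costs is

$$\eta=\frac{k-1}{k-\chi^*},\qquad \chi^*=\max\big\{\chi\in[0,\bar\chi]:\ (k-1)\Lambda(\chi)\le(1-\chi)\mu+(k-\chi)\rho\big\}.\tag{1.3}$$

The mechanism is easiest to see for $\rho=0$, $\bar\chi=1$, and $\Lambda(\chi)=\lambda\chi$. Write $\alpha=E[Z_t]+(\alpha-E[Z_t])$. The first term can be differentiated with a tiny width, at variance $O(e^{2\lambda t})$. CRN are of no help for the second term, but its derivatives are only $O(e^{-\mu t})$. The width $c=e^{-\lambda t}$ therefore gives it the same variance and a bias of only $O(e^{-\mu t}c^{k-1})$. Balancing these leads to

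$$\eta=1-\frac1{k+\mu/\lambda}.\tag{1.4}$$

Without coupling, higher-order differences go back to Fabian [5], and Polyak and Tsybakov [20] proved that $1-1/k$ is optimal. Rates with CRN were obtained by L'Ecuyer and Perron [15] and Dai [3]. Cao et al. [1] recently proved that $2/(3-\chi)$ is the minimax exponent for $k=3$ when paired differences have variance $O(c^{2\chi})$. Their model has no time horizon. Formula (1.3) identifies the coupling order that remains effective over an infinite horizon.

For chaotic systems, truncated infinitesimal perturbation analysis (IPA) is known as the ensemble method (Lea, Allen, and Haine [14]). Eyink, Haine, and Lea [4] studied its heavy tails. Chandramoorthy et al. [2] analyzed it with bias $e^{-\mu t}$ and variance $e^{2\lambda t}$, which balance at the exponent $1-1/(1+\mu/\lambda)$. For all $\lambda,\mu>0$, (1.4) is strictly larger than both this exponent and $1-1/k$.

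The closest algorithmic idea we know is that of Parmas et al. [19], who blend pathwise and likelihood ratio estimators period by period; see also Suh et al. [22]. These works give no minimax rates. Wang, Herbert, and Gao [24] relate $\rho/\lambda$ to the Hölder regularity of deterministic discounted costs. The methods of [6, 18, 23] use the transition density or the equations of the model, which a black box does not supply.

Our estimator borrows telescoping sums and random levels from Fox and Glynn [7], Giles [8], Rhee and Glynn [21], and Glynn and Rhee [9]; see Hu et al. [11] for their use in SA. What we add is the time-dependent choice of widths, the rate it yields, and the proof that this rate is optimal.

Section 2 states the assumptions. Section 3 gives the algorithm and its MSE bound. Section 4 gives the matching lower bound and evaluates the logarithmic factors. Section 5 treats particular setups, including ergodic Markov chains. Section 6 removes the need to know $\Lambda$ and $\mu$, and concludes. The proofs are in two appendices.

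## 2. Model Assumptions and the Effective Coupling Order

Let $G$ be the closed unit ball of $\mathbb R^r$. The costs are jointly measurable, integrable, and defined for $\|\theta\|\le2$. Put $Z_{-1}=0$, $\Delta_t=Z_t-Z_{t-1}$, and $d_t=E[\Delta_t]$. Both objectives in (1.1) then take the form
$$\alpha=\sum_{t\ge0}e^{-\rho t}d_t .$$
We write $\|\cdot\|_2$ for the $L^2$ norm and assume the following.

**(A0)** $k\ge2$ is an integer, $\rho,\mu\ge0$, $\rho+\mu>0$, $\bar\chi\in[0,1]$, and $K_0\ge5$. The function $\Lambda:[0,\bar\chi]\to[0,\infty)$ is convex and Lipschitz, with $\Lambda(0)=0$. If $\bar\chi=1$ and $\rho=0$, then $\Lambda(1)>0$.

**(A1)** For all $t,\theta,\tilde\theta$,
$$\|Z_t(\theta)-Z_t(\tilde\theta)\|_2\le K_0\,w_t(\|\theta-\tilde\theta\|),\qquad w_t(c)=\min_{0\le\chi\le\bar\chi}e^{\Lambda(\chi)t}c^\chi .$$

**(A2)** Each $d_t$ is of class $C^k$, and its partial derivatives of orders $0,\dots,k$ are bounded by $K_0e^{-\mu t}$.

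**(A3)** For some $\theta^*$ interior to $G$, $\langle\theta-\theta^*,\nabla\alpha(\theta)\rangle\ge\|\theta-\theta^*\|^2$ for all $\theta\in G$.

REMARK 2.1. The unit radius and the unit constant in (A3) are normalizations. Condition (A3) makes $\theta^*$ the unique minimizer on $G$, with $\nabla\alpha(\theta^*)=0$. The case excluded by (A0) is the steady-state model with Lipschitz paths and no divergence. Such a model still satisfies (A0) and (A1) with $\Lambda(\chi)=\lambda\chi$ for every $\lambda>0$.

The seeds are i.i.d. and are not observed. A *run* is specified by a parameter, the label of a seed, and a horizon $t$. It returns $Z_0,\dots,Z_t$ and costs $t+1$. A *procedure* chooses runs sequentially, may randomize and reuse seeds, and stops with an estimate $\hat\theta$. For fixed constants in (A0), define
$$R(C)=\inf\,\sup\,E\|\hat\theta-\theta^*\|^2 .$$
The supremum is over models satisfying (A1)–(A3). The infimum is over procedures whose expected cost is at most $C$ under each of these models.

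Throughout, $K$ denotes a positive constant that may change from line to line. It depends only on $r$, the constants in the assumptions, and the FD formula. The symbol $\Theta$ denotes exact order.

Define
$$D(\chi)=(k-1)\Lambda(\chi)-(1-\chi)\mu-(k-\chi)\rho .$$
This function is convex and strictly increasing, with $D(0)<0$. Hence $\chi^*$ and $\eta$ in (1.3) are well defined. There are two cases.

*Case 1: $D(\bar\chi)<0$.* Then $\chi^*=\bar\chi$.

*Case 2: $D(\bar\chi)\ge0$.* Then $\chi^*>0$ is the root of $D$, and by (A0),
$$\Lambda^*:=\Lambda(\chi^*)=\rho+(1-\chi^*)\frac{\rho+\mu}{k-1}>0.\tag{2.1}$$

## 3. An Upper Bound on the MSE

Fix distinct nodes $x_1,\dots,x_k\in[-1,1]$ and the weights $v_i$ determined by $\sum_iv_ix_i^j=\mathbf 1\{j=1\}$ for $0\le j<k$. Forward differences are an instance with $k=2$, and central differences an instance with $k=3$. For $\theta\in G$ and $0<c\le1$, let $Y_t(\theta,c)$ be the vector with $l$th component
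$$\frac1c\sum_{i=1}^kv_i\,\Delta_t(\theta+cx_i\mathbf e_l,\omega),$$
where $\mathbf e_l$ is the $l$th unit vector. Computing it costs at most $rk(t+1)$. For $c>1$, set $Y_t(\theta,c)=0$.

LEMMA 3.1. *Under* (A0)–(A2), *for all $t\ge0$, $\theta\in G$, and $c>0$,*
$$\|E[Y_t(\theta,c)]-\nabla d_t(\theta)\|\le Ke^{-\mu t}c^{k-1},\qquad \|Y_t(\theta,c)\|_2\le Kw_t(c)/c .$$

We balance these two bounds separately for each $t$. For a noise level $\delta\in(0,1]$, put
$$c_t=\min_{0\le\chi\le\bar\chi}\big(\delta e^{(\mu+\Lambda(\chi))t}\big)^{1/(k-\chi)},\qquad g_t=e^{-(\rho+\mu)t}c_t^{k-1},\qquad \Gamma(\delta)=\sum_{t\ge0}g_t .$$
By definition, $e^{-\mu t}c_t^k\le\delta e^{\Lambda(\chi)t}c_t^\chi$ for all $\chi$, with equality for some $\chi$. That is,
$$e^{-\mu t}c_t^k=\delta\,w_t(c_t).\tag{3.1}$$

LEMMA 3.2. *Assume* (A0) *and let $u=\ln(1/\delta)$. The function $\Gamma$ is finite and nondecreasing, and $\Gamma(\delta)/\delta$ is nonincreasing. In Case 1,*
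$$\delta^\eta=g_0\le\Gamma(\delta)\le K\delta^\eta,\qquad \sum_ttg_t\le K\Gamma(\delta).$$
*In Case 2,*
$$\delta^\eta/K\le\Gamma(\delta)\le K(1+u)\delta^\eta,\qquad\sum_ttg_t\le K(1+u)\Gamma(\delta).$$

The algorithm is (1.2) with $\theta_1\in G$ and $a_n=2/(n+1)$. At iteration $n$, take $\delta=n^{-1/2}$. Independently of the past, draw a horizon $\tau$ with $P[\tau=t]=g_t/\Gamma(\delta)$. With a fresh seed, compute
$$\psi_n=\frac{\Gamma(\delta)}{g_\tau}\,e^{-\rho\tau}\,Y_\tau(\theta_n,c_\tau).\tag{3.2}$$
Let $C_n$ be the cost of the first $n$ iterations.

THEOREM 3.3. *Under* (A0)–(A3), *for all $n\ge1$,*
$$E\|\theta_{n+1}-\theta^*\|^2\le K\,\Gamma(n^{-1/2})^2 .$$
*Moreover, $E[C_n]\le Kn$ in Case 1, and $E[C_n]\le Kn\ln(n+1)$ in Case 2.*

## 4. A Matching Lower Bound and the Exact Order

Put $\delta_C=C^{-1/2}$ in Case 1 and $\delta_C=(\ln C/C)^{1/2}$ in Case 2.

THEOREM 4.1. *Under* (A0), *$R(C)\ge\Gamma(\delta_C)^2/K$ for all large $C$. This remains true if a run with horizon $t$ reveals the entire functions $Z_0(\cdot,\omega),\dots,Z_t(\cdot,\omega)$, and if the class is restricted to models with $|Z_t|\le5$.*

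In particular, access to sample-path derivatives of any order does not improve the rate.

COROLLARY 4.2. *Under* (A0), *$R(C)=\Theta(\Gamma(\delta_C)^2)$, and the algorithm of Section 3 attains this order. In Case 1, $R(C)=\Theta(C^{-\eta})$. In Case 2, for large $C$,*
$$K^{-1}(\ln C/C)^\eta\le R(C)\le K(\ln C)^2(\ln C/C)^\eta .$$
*More precisely, in Case 2, $R(C)=\Theta\big((\ln C)^m(\ln C/C)^\eta\big)$ with*

(i) *$m=0$, if $\chi^*<\bar\chi$ and $\Lambda$ is linear;*

(ii) *$m=1$, if $\chi^*<\bar\chi$ and $\Lambda$ is $C^2$ near $\chi^*$ with $\Lambda''(\chi^*)>0$;*

(iii) *$m=2$, if $\chi^*=\bar\chi$.*

REMARK 4.1. In Case 1, the error comes mainly from the first few periods. Divergence then costs only a constant factor, and the lower bound is a finite-horizon one of the kind found in [1, 20]. In Case 2, a fixed share of the error comes from periods of order $\ln C$. Each informative seed must be simulated that far, which is why $C/\ln C$ replaces $C$. The extra factor $(\ln C)^m$ is the square of the number of periods that contribute comparably.

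## 5. Particular Setups and Examples

### 5.1. A single divergence rate

Let $\Lambda(\chi)=\lambda\chi$ with $\lambda>0$. The root of the affine function $D$ is $(\mu+k\rho)/((k-1)\lambda+\mu+\rho)$, so
$$\eta=\min\Big\{\frac{k-1}{k-\bar\chi},\ 1-\frac{\lambda-\rho}{k\lambda+\mu}\Big\}.\tag{5.1}$$

EXAMPLE 5.1. Take a discounted model with $\bar\chi=1$. The exact order of $R(C)$ is $1/C$ for $\lambda<\rho$, $(\ln C)^3/C$ for $\lambda=\rho$, and $(\ln C/C)^\eta$ with $\eta<1$ for $\lambda>\rho$. A discounted model with $\Lambda\equiv0$ is always in Case 1. There, as [7, 21] suggest, random horizons remove the logarithm in Table 5.3 of [16]. In Case 2, no procedure can remove it. □

EXAMPLE 5.2. Take $\rho=0$ and $k=3$. Suppose that $Z_t$ is differenced with one width $c$ at one horizon $t$, and averaged over $N$ seeds. The usual bound on the squared error of this gradient estimator is of order
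$$c^4+e^{-2\mu t}+w_t(c)^2/(Nc^2).$$
Table 5.1 compares the exponent obtained by optimizing this bound with the minimax order.

TABLE 5.1. *Steady-state models with central differences.*

| $\bar\chi$ | $\Lambda(\chi)$ | one-width exponent | exact order of $R(C)$ |
|---|---|---|---|
| $1$ | $\mu\chi/4$ | $4/5$ | $(\ln C/C)^{6/7}$ |
| $1$ | $\mu\chi/2$ | $2/3$ | $(\ln C/C)^{4/5}$ |
| $1$ | $\mu\chi$ | $2/3$ | $(\ln C/C)^{3/4}$ |
| $1$ | $\mu\chi^2$ | $16/23$ | $(\ln C)^{9/5}C^{-4/5}$ |
| $1/2$ | $\mu\chi/4$ | $8/11$ | $C^{-4/5}$ |
| $1/2$ | $\mu\chi/2$ | $2/3$ | $(\ln C)^{14/5}C^{-4/5}$ |

The CRN1 exponent $4/5$ survives exactly up to $\lambda=\mu/2$. At that point the one-width bound has already lost the whole benefit of coupling. □

### 5.2. Ergodic Markov chains

The models used to prove Theorem 4.1 are not ergodic. We now show that strong mixing does not improve the exponent (5.1) for Lipschitz dynamics.

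Let $X_t=F(\theta,X_{t-1},\xi_t)$ on a separable metric space, with i.i.d. inputs $\xi_t$. The initial state is independent of the inputs, and its law $\nu$ does not depend on $\theta$. The seed is $(X_0,\xi_1,\xi_2,\dots)$, and only the costs $Z_t=q(\theta)+f(X_t)$ are observed. Let $P_\theta$ be the transition operator and $\operatorname{osc}\phi=\sup\phi-\inf\phi$. Fix $K_1\ge4$, $\mu>0$, $\rho\ge0$, and $k\ge2$.

**(A4)** For a positive $L(\xi)$ with $E[L^2]<\infty$,
$$\operatorname{dist}\big(F(\theta,x,\xi),F(\tilde\theta,\tilde x,\xi)\big)\le L(\xi)\operatorname{dist}(x,\tilde x)+K_1\|\theta-\tilde\theta\| .$$
The function $f$ is $K_1$-Lipschitz with $|f|\le K_1$. The function $q$ is $C^k$, with partial derivatives of orders $0,\dots,k$ bounded by $K_1$.

**(A5)** $\operatorname{osc}(P_\theta^t\phi)\le K_1e^{-\mu t}\operatorname{osc}\phi$ for all $t$, $\theta$, and bounded measurable $\phi$.

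**(A6)** The map $\theta\mapsto P_\theta$ is $C^k$ in the operator norm on bounded measurable functions, with partial derivatives up to order $k$ bounded by $K_1$.

Examples 1.1 and 1.2 satisfy these conditions, with suitable constants, when $f$ and $q$ are smooth. Define $\eta$ by (1.3) with $\bar\chi=1$ and $\Lambda(\chi)=\max\{0,\tfrac12\ln E[L^{2\chi}]\}$.

THEOREM 5.1. (a) *Under* (A3)–(A6), *for every $\eta_1<\eta$, the algorithm of Section 3 with suitable parameters has MSE $O((E[C_n])^{-\eta_1})$. The bound is uniform over chains with the given constants and the given $\Lambda$.*

(b) *Let $L\equiv e^\lambda$ with $\lambda>\rho$, so that $\eta=1-(\lambda-\rho)/(k\lambda+\mu)$. For each large $C$ there are two chains satisfying* (A3)–(A6), *on a torus of dimension $O(\ln C)$, with the following property. Every procedure with expected cost at most $C$ under both has MSE at least $C^{-\eta}/K$ under one of them. This holds even if the parameter may be changed at every step of a run.*

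## 6. Extensions and Conclusion

### 6.1. An algorithm that needs neither $\Lambda$ nor $\mu$

Suppose that $|Z_t|\le K_Z$ and $k\le\bar k$, with $K_Z$ and $\bar k$ known. Use an FD formula with $\bar k$ nodes, and put $K_Y=2K_Z\sum_i|v_i|$. We select the widths from the data by the method of Goldenshluger and Lepski [10].

At iteration $n$, set
$$N=\lceil e^{\sqrt n}\rceil,\qquad\delta=N^{-1/2},\qquad\bar t=\lceil\ln^2N\rceil,\qquad\ell=\ln(2N^3).$$
The candidate widths are the numbers $2^{-j}\in[\delta/2,1]$. For each of them, run $N$ fresh seeds to horizon $\bar t$ at all the FD nodes.

Fix $t\le\bar t$ and a component. Let $\bar Y(c)$ and $\hat V(c)$ be the sample mean and the unbiased sample variance of that component of $Y_t(\theta_n,c)$. With $\tilde c$ ranging over the candidates, define
$$\sigma(c)=\sqrt{\frac{2\ell\hat V(c)}N}+\frac{14K_Y\ell}{3c(N-1)},\qquad A(c)=\max_{\tilde c\le c}\big[|\bar Y(\tilde c)-\bar Y(c)|-\sigma(\tilde c)-\sigma(c)\big]^+ .$$
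Let $\hat c$ minimize $A(c)+\sigma(c)$. Let $\hat Y_t$ be the vector whose components are the selected means $\bar Y(\hat c)$. Apply (1.2) with $\psi_n=\sum_{t\le\bar t}e^{-\rho t}\hat Y_t$ and $a_n=n^{-1/3}$. The cost $C_n$ is now deterministic.

THEOREM 6.1. *Under* (A0)–(A3), *with $|Z_t|\le K_Z$ and $k\le\bar k$, this algorithm satisfies*
$$E\|\theta_{n+1}-\theta^*\|^2\le KC_n^{-\eta}(\ln C_n)^{11}.$$

### 6.2. Conclusion

Within the class (A0)–(A3), exponential divergence affects the optimal exponent only by replacing the coupling order $\bar\chi$ with $\chi^*$. The finite-horizon exponent survives if and only if $D(\bar\chi)\le0$.

The lower bounds are worst-case statements about black boxes. They do not cover procedures that read or reset the state, splice pieces of different seeds, or evaluate transition densities. We have not determined the sharp logarithmic factors in Theorems 5.1 and 6.1, or the dependence of the constants on $r$.

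## Appendix 1: Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* For $c>1$, both bounds are immediate from (A2). For $c\le1$, the first is Taylor's formula applied to $d_t$. For the second, $\sum_iv_i=0$ allows us to subtract $\Delta_t(\theta)$ from every term. Since $w_t(c)$ is nondecreasing in $t$ and $c$, each resulting difference has $L^2$ norm at most $2K_0w_t(c)$. □

*Proof of Lemma 3.2.* Substituting the definition of $c_t$ gives
$$g_t=\min_{0\le\chi\le\bar\chi}\ \delta^{(k-1)/(k-\chi)}\exp\Big(\frac{D(\chi)\,t}{k-\chi}\Big).\tag{A.1}$$
We use this formula for all real $t\ge0$. It shows that $t\mapsto\ln g_t$ is concave and Lipschitz, with a constant independent of $\delta$. Taking $\chi=0$ gives
$$g_t\le e^{-\beta t},\qquad\beta:=\rho+\mu/k>0,\tag{A.2}$$
so $\Gamma$ is finite. The powers of $\delta$ in (A.1) lie in $[0,1]$, which gives both monotonicity properties.

In Case 1, $g_0=\delta^\eta$, and the choice $\chi=\bar\chi$ gives $g_t\le\delta^\eta e^{-|D(\bar\chi)|t/k}$. The stated bounds follow.

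In Case 2, let $\kappa\in(0,\infty)$ be the left derivative of $D$ at $\chi^*$, and set
$$H(\chi)=D(\chi)-\kappa(\chi-\chi^*),\qquad t^*=\eta u/\kappa .$$
By convexity, $H\ge0$, and $H(\chi^*)=0$. Since $\frac{k-1}{k-\chi}-\eta=\eta\frac{\chi-\chi^*}{k-\chi}$, formula (A.1) becomes
$$\ln\frac{g_t}{\delta^\eta}=\min_{0\le\chi\le\bar\chi}\frac{tH(\chi)+\kappa(t-t^*)(\chi-\chi^*)}{k-\chi}.\tag{A.3}$$
Thus $g_t\le\delta^\eta$, with equality at $t=t^*$. By concavity, $g_t$ is nondecreasing on $[0,t^*]$.

The Lipschitz property gives $\Gamma\ge g_{\lceil t^*\rceil}\ge\delta^\eta/K$. By (A.2),
$$\sum_{t>u/\beta}(1+t)g_t\le K(1+u)\delta\le K(1+u)\delta^\eta .$$
Splitting the two sums at $u/\beta$ gives the remaining bounds. □

*Proof of Theorem 3.3.* Write $\Gamma_n=\Gamma(n^{-1/2})$, and let $E_n$ denote expectation given the past. By Lemma 3.1 and (3.1), $e^{-\rho t}\|Y_t(\theta,c_t)\|_2\le Kg_t/\delta$. Hence
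$$\|E_n\psi_n-\nabla\alpha(\theta_n)\|\le K\sum_tg_t=K\Gamma_n,\qquad E_n\|\psi_n\|^2\le K\sum_t\frac{\Gamma_n}{g_t}\,\frac{g_t^2}{\delta^2}=Kn\Gamma_n^2 .$$
Let $M_n=E\|\theta_n-\theta^*\|^2$. The projection is nonexpansive. Using (A3) and $2xy\le x^2+y^2$, we obtain
$$M_{n+1}\le(1-a_n)M_n+Ka_n\Gamma_n^2+Ka_n^2n\Gamma_n^2 .$$
Following the weighting argument of [12], multiply by $n(n+1)$ to get
$$n(n+1)M_{n+1}\le(n-1)nM_n+Kn\Gamma_n^2 .$$
By Lemma 3.2, $n\Gamma_n^2$ is nondecreasing. Summation therefore gives $n(n+1)M_{n+1}\le Kn^2\Gamma_n^2$. Finally, iteration $n$ has expected cost at most $rk\,E[\tau+1]$, which Lemma 3.2 bounds as required. □

Both lower bounds use the following form of the two-point method of Le Cam [13]. Let $\vartheta$ denote the first coordinate of $\theta$. The *record* of a procedure consists of its own randomization and everything it observes, when it is interrupted before any run that would take its cost above $8C$.

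LEMMA A.1. *Let two models have objectives $\|\theta\|^2\pm\varphi(\vartheta)$, where $|\varphi''|\le1$ and $0<\varphi'(0)<1$. Both satisfy* (A3). *Suppose that a procedure has expected cost at most $C$ under both, and that the Kullback–Leibler divergence between the two laws of its record is at most $1/8$. Then its MSE is at least $\varphi'(0)^2/36$ under one of them.*

*Proof.* The functions $2x\pm\varphi'(x)$ have derivatives in $[1,3]$. Their roots therefore have opposite signs and absolute values in $[\varphi'(0)/3,\varphi'(0)]$. This gives (A3), and shows that the minimizers $\theta^*_\pm$ are at least $2\varphi'(0)/3$ apart.

Let $\mathcal E_\pm$ be the event that the procedure stops at cost at most $8C$ with $\|\hat\theta-\theta_\pm^*\|<\varphi'(0)/3$. These events are disjoint and determined by the record. Pinsker's inequality gives $P_+[\mathcal E_+]+P_-[\mathcal E_-]\le5/4$, so one term is at most $5/8$. Under that model the cost exceeds $8C$ with probability at most $1/8$. The error is thus at least $\varphi'(0)/3$ with probability at least $1/4$. □

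*Proof of Theorem 4.1.* We choose a set of periods, build two models on it, and bound the information about them.

*Step 1.* We claim that for all small $\delta$ there is a finite set $\mathcal T$ of nonnegative integers such that, for all $t$ and $\chi$,
$$c_j\le1\ \ (j\in\mathcal T),\qquad\sum_{j\in\mathcal T}g_j\ge\frac{\Gamma(\delta)}K,\qquad\sum_{j\in\mathcal T,\ j\le t}w_j(c_j)c_j^{-\chi}\le Ke^{\Lambda(\chi)t}.\tag{A.4}$$
Put $s_j=w_j(c_j)c_j^{-\chi}$, and note that $s_j\le e^{\Lambda(\chi)j}$. In Case 1, $\mathcal T=\{0\}$ works by Lemma 3.2.

In Case 2, let $\varepsilon=\min\{\Lambda^*/4,\beta/2\}$. Let $t_1$ be the least integer $t\ge0$ with $g_{t+1}<e^{-\varepsilon}g_t$. It is finite by (A.2). It exceeds $t^*-1$ because $g$ is nondecreasing on $[0,t^*]$. Take
$$\mathcal T=\{j\in\mathbb Z:\ t^*/2\le j<t_1\}.$$

If $c_j\ge1$, then $c_{j+1}\ge1$ and $w_j(c_j)=w_{j+1}(c_{j+1})=1$. By (3.1), $g_{j+1}=e^{-\beta}g_j$, so $j\ge t_1$. This proves the first property.

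The set $\mathcal T$ contains all integers in $[t^*/2,t^*-1]$. By monotonicity, $\sum_{j<t^*/2}g_j\le2\sum_{j\in\mathcal T}g_j$ once $t^*$ is large. By concavity and the Lipschitz property of $\ln g$,
$$\sum_{j\ge t_1}g_j\le\frac{g_{t_1}}{1-e^{-\varepsilon}}\le Kg_{t_1-1}.$$
This proves the second property.

For $\chi\ge\chi^*$, the third property follows by summing $e^{\Lambda(\chi)j}$, since $\Lambda(\chi)\ge\Lambda^*>0$. For $\chi<\chi^*$, use (3.1) to write $s_j=\delta^{-1}e^{\rho j}g_jc_j^{1-\chi}$. When $j<t_1$,
$$\frac{g_{j+1}}{g_j}\ge e^{-\varepsilon},\qquad\frac{c_{j+1}}{c_j}\ge e^{(\rho+\mu-\varepsilon)/(k-1)}\ge1 .$$
Therefore, by (2.1),
$$\ln\frac{s_{j+1}}{s_j}\ge\rho-\varepsilon+(1-\chi^*)\frac{\rho+\mu-\varepsilon}{k-1}\ge\Lambda^*-2\varepsilon\ge\frac{\Lambda^*}2 .$$
The sum in (A.4) is then at most $K$ times its last term. This proves the claim.

*Step 2.* Let $\delta=\varepsilon_1\delta_C$, where $\varepsilon_1\in(0,1]$ is chosen below. Let the seed $\omega$ be a sign with mean $+\delta$ or $-\delta$, according to the model, and put
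$$Z_t(\theta,\omega)=\|\theta\|^2+\varepsilon_2\,\omega\sum_{j\in\mathcal T,\ j\le t}w_j(c_j)\sin(\vartheta/c_j).$$
At parameter distance $z$, the quadratic changes by at most $4\min\{1,z\}\le4z^\chi$, and the $j$th sine by at most $2(z/c_j)^\chi$. By (A.4), a sufficiently small constant $\varepsilon_2\in(0,1]$ ensures (A1) and $|Z_t|\le5$. By (3.1),
$$d_t(\theta)=\mathbf 1\{t=0\}\|\theta\|^2\pm\varepsilon_2\mathbf 1\{t\in\mathcal T\}\,e^{-\mu t}c_t^k\sin(\vartheta/c_t).$$
Since $c_t\le1$ on $\mathcal T$, (A2) holds. The objectives have the form in Lemma A.1, with
$$\varphi(x)=\varepsilon_2\sum_{t\in\mathcal T}e^{-(\rho+\mu)t}c_t^k\sin(x/c_t).$$
We have $|\varphi''|\le1$ if $\varepsilon_2\le1-e^{-(\rho+\mu)}$. By (A.4) and Lemma 3.2,
$$\varphi'(0)=\varepsilon_2\sum_{t\in\mathcal T}g_t\ge\varepsilon_1\varepsilon_2\Gamma(\delta_C)/K,$$
and $\varphi'(0)<1$ for large $C$.

*Step 3.* A seed has no effect on any output until it is run to a horizon of at least $\min\mathcal T$. Number the seeds in the order in which this first happens, and reveal each sign at that moment. The signs so numbered are i.i.d., and each determines all the functions $Z_t(\cdot,\omega)$. The record is thus a fixed function of the procedure's randomization and of at most $8C/(1+\min\mathcal T)$ signs.

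Each sign contributes divergence $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$. In Case 2, $\min\mathcal T\ge t^*/2\ge(\ln C)/K$, with $K$ independent of $\varepsilon_1$. In both cases the total divergence is therefore at most $K\varepsilon_1^2$. Choose $\varepsilon_1$ to make it at most $1/8$, and apply Lemma A.1. □

*Proof of Corollary 4.2.* Run the algorithm for $\lfloor\varepsilon\delta_C^{-2}\rfloor$ iterations, with a small constant $\varepsilon>0$. By Theorem 3.3 and Lemma 3.2, the expected cost is at most $C$ and the MSE is at most $K\Gamma(\delta_C)^2$. With Theorem 4.1 and Lemma 3.2, this gives everything except (i)–(iii). For these we show that $\Gamma(\delta)=\Theta(u^{m/2}\delta^\eta)$ as $\delta\to0$.

In (i), $H\equiv0$. In (A.3), take $\chi=0$ for $t>t^*$ and $\chi=\bar\chi$ for $t<t^*$. This gives $g_t\le\delta^\eta e^{-|t-t^*|/K}$, so $\Gamma\le K\delta^\eta$.

In (ii), put $y=\chi-\chi^*$. Taylor's formula and convexity give $y^2/K\le H(\chi)\le Ky^2$ on $[0,\bar\chi]$. If $|t-t^*|\le\sqrt{t^*}$, the numerator in (A.3) is at least $t^*y^2/K-\kappa\sqrt{t^*}|y|\ge-K$. Hence $\Gamma\ge\sqrt{t^*}\,\delta^\eta/K$.

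For the upper bound, let $0\le t\le2t^*$ and choose $y=-\varepsilon(t-t^*)/t^*$ with a small constant $\varepsilon$. This gives
$$\ln(g_t/\delta^\eta)\le-\frac{(t-t^*)^2}{Kt^*}.$$
For $t>2t^*$, concavity then gives $\ln(g_t/\delta^\eta)\le-(t-t^*)/K$. Summing yields $\Gamma\le K\sqrt{t^*}\,\delta^\eta$.

In (iii), both terms of the numerator in (A.3) are nonnegative for $t\le t^*$. Thus $g_t=\delta^\eta$ on $[0,t^*]$, and $\Gamma\ge t^*\delta^\eta$.

The opposite inequalities in (i) and (iii) are those of Lemma 3.2. □

## Appendix 2: Proofs for Sections 5 and 6

*Proof of Theorem 5.1(a).* Choose $\chi_1\in(0,\chi^*)$ with $(k-1)/(k-\chi_1)\ge\eta_1$. Since $D(\chi_1)<0$, there are $\lambda_1>\Lambda(\chi_1)/\chi_1$ and $\mu_1\in(0,\mu)$ with
$$(k-1)\lambda_1\chi_1<(1-\chi_1)\mu_1+(k-\chi_1)\rho.\tag{A.5}$$

At parameter distance $z$, (A4) bounds the distance between the coupled states at time $t$ by $K_1z\sum_{j<t}\Pi_j$. Here $\Pi_j$ is a product of $j$ independent copies of $L$. Use $\min\{1,y\}\le y^{\chi_1}$, subadditivity of $y^{\chi_1}$, and Minkowski's inequality. They give
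$$\|Z_t(\theta)-Z_t(\tilde\theta)\|_2\le K\min\{1,(1+t)e^{\Lambda(\chi_1)t}z^{\chi_1}\}\le K\min\{1,(e^{\lambda_1t}z)^{\chi_1}\}.$$
This is (A1) for the function $\lambda_1\chi$ on $[0,\chi_1]$.

For $t\ge1$, $d_t=\nu(P_\theta-I)P_\theta^{t-1}f$. The operator $P_\theta-I$ and all derivatives of $P_\theta$ annihilate constants. Each therefore maps $\phi$ to a function bounded by $K\operatorname{osc}\phi$.

By the product rule, a derivative of $d_t$ of order at most $k$ is a sum of at most $t^k$ products. In each product, the undifferentiated factors $P_\theta$ form at most $k+1$ blocks, of total length at least $t-1-k$. Applying (A5) to the blocks bounds the derivative by $Kt^ke^{-\mu t}\le Ke^{-\mu_1t}$. Since $d_0=q+\nu f$, (A2) holds with $\mu_1$.

By (A.5), these parameters fall under Case 1, and Theorem 3.3 applies. □

*Proof of Theorem 5.1(b).* Let $s$ be the least integer with $e^{2(k\lambda+\mu)s}\ge2048\,C$. Put
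$$h=e^{-\lambda s},\qquad b=h^k,\qquad p=e^{-\mu(s+1)}.$$
The state is $x=(x^0,\dots,x^s)\in\mathbb T^{s+1}$, with distance $\max_je^{-\lambda(s-j)}|x^j-\tilde x^j|$. The initial state is uniform.

The input $\xi=(U,B,W)$ has independent components. The angle $U$ has density $(1\pm b\cos y)/2\pi$ at $y$, with the sign depending on the model. The variable $B$ is Bernoulli with mean $e^{-\mu}$, and $W$ is uniform on $\mathbb T^{s+1}$. Define
$$F(\theta,x,\xi)=(\vartheta/h+U,\ x^0,\dots,x^{s-1})+(1-B)W,\qquad f(x)=\sin x^s,\qquad q(\theta)=\|\theta\|^2 .$$

The weights in the distance give (A4) with $L=e^\lambda$. When $B=0$ the next state is uniform, so $P_\theta$ contracts oscillations by $e^{-\mu}$, and (A5) holds. The kernel depends on $\theta$ only through the density $(1\pm b\cos(y-\vartheta/h))/2\pi$ of the new coordinate. Its derivatives of order $j\le k$ thus have norm at most $bh^{-j}\le1$, which gives (A6).

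Suppose that step $t$ uses a parameter with first coordinate $\vartheta_t$. Then
$$X_t^s=\Phi_t+\mathbf 1\{t>s\}\,\vartheta_{t-s}/h,$$
where $\Phi_t$ depends only on the seed. For $t>s$,
$$\Phi_t=U_{t-s}+\sum_{j=0}^s(1-B_{t-s+j})W^j_{t-s+j}.$$
For $t\le s$, $\Phi_t$ is $X_0^{s-t}$ plus the terms of this sum that have a positive time index.

Different $\Phi_t$ use disjoint sets of the variables $X_0^j$, $U_i$, and $W_i^j$. Given $(B_i)$, they are therefore independent, with densities $(1\pm bJ_t\cos y)/2\pi$. Here $J_t=B_{t-s}\cdots B_t$ for $t>s$, and $J_t=0$ otherwise.

For $t>s$ we get $E[\cos\Phi_t]=\pm bp/2$ and $E[\sin\Phi_t]=0$. The objectives thus have the form in Lemma A.1, with
$$\varphi(x)=\tfrac12\,bp\,e^{-\rho(s+1)}\sin(x/h).$$
We have $|\varphi''|\le1$, $0<\varphi'(0)<1$, and
$$\varphi'(0)^2\ge e^{-2((k-1)\lambda+\mu+\rho)s}/K\ge C^{-\eta}/K .$$

It remains to bound the divergence. Let a run with horizon $t$ reveal $\Phi_0,\dots,\Phi_t$, which determine its costs for every parameter sequence. Given $\Phi_0,\dots,\Phi_{t-1}$, the density of $\Phi_t$ is $(1\pm bp_t^\pm\cos y)/2\pi$. Here $p_t^\pm$ is the conditional probability that $J_t=1$, which is zero for $t\le s$.

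For $t>s$, the likelihood of the earlier phases given $(B_i)$ is proportional to $\prod_{i<t}(1\pm bJ_i\cos\Phi_i)$. The factors with $i<t-s$ involve only $B_1,\dots,B_{t-s-1}$, which are independent of $J_t$. The other $s$ factors lie in $[1-b,1+b]$. By Bayes' formula,
$$p_t^\pm\le p\Big(\frac{1+b}{1-b}\Big)^s\le2p$$
for large $C$, because $sb\to0$.

Relative to the uniform law, both conditional densities then lie within $2bp\le1/2$ of 1. Their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $32b^2p^2$.

Seeds are independent, and the procedure's choices depend only on what has been revealed. So the law of a new phase given the record depends only on the earlier phases of the same seed. The record contains at most $8C$ phases. By the chain rule, its divergence is at most $256\,Cb^2p^2\le1/8$. Lemma A.1 completes the proof. □

*Proof of Theorem 6.1.* We use the empirical Bernstein inequality of Maurer and Pontil [17, Theorem 4]. For $N\ge2$ i.i.d. variables in $[0,1]$ with sample variance $\hat V$, it states that, with probability at least $1-\epsilon$, the expectation exceeds the sample mean by at most
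$$\sqrt{\frac{2\hat V\ln(2/\epsilon)}N}+\frac{7\ln(2/\epsilon)}{3(N-1)} .$$

Condition on $\theta_n$. The components of $Y_t(\theta_n,c)$ lie in $[-K_Y/c,K_Y/c]$. Apply the inequality to both signs with $\epsilon=N^{-3}$. Outside an event of probability at most $K\ell^3N^{-3}$, every $\bar Y(c)$ is within $\sigma(c)$ of its mean.

Lemma 3.1 remains valid with $\bar k\ge k$ nodes. Fix $t$ and a component, and let $b(c)=Ke^{-\mu t}c^{k-1}$ be the bias bound. On the good event, $A(c)\le2b(c)$ for every candidate $c$, and
$$|\bar Y(\hat c)-\bar Y(c)|\le A(\max\{c,\hat c\})+\sigma(c)+\sigma(\hat c)\le2\big(A(c)+\sigma(c)\big).$$
The error of $\bar Y(\hat c)$ is therefore at most $5b(c)+3\sigma(c)$.

Take for $c$ the largest candidate not exceeding $c_t$. It exists because $c_t\ge c_0\ge\delta$, and either $c>c_t/2$ or $c=1$. By Lemma 3.1 and (3.1),
$$\|\sigma(c)\|_2\le K\ell\big(\delta w_t(c)/c+\delta^2/c\big)\le K\ell\big(e^{-\mu t}c_t^{k-1}+\delta\big).$$
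Summing over $t$ and the components, the good event contributes at most
$$K\ell\big(\Gamma(\delta)+\bar t\delta\big)\le K\ell^3\delta^\eta$$
to the $L^2$ error of $\psi_n$. The omitted periods contribute $Ke^{-(\rho+\mu)\bar t}\le K\delta$. On the bad event the error is at most $K\bar t/\delta$, so that event contributes at most $K\ell^{7/2}/N\le K\delta$. Thus
$$\|\psi_n-\nabla\alpha(\theta_n)\|_2\le\zeta_n:=Kn^{3/2}e^{-\eta\sqrt n/2}.$$

By (A2), $\|\nabla\alpha(\theta)\|\le K\|\theta-\theta^*\|$. Together with (A3), this gives, for large $n$,
$$\|\theta_{n+1}-\theta^*\|_2\le(1-a_n/2)\|\theta_n-\theta^*\|_2+a_n\zeta_n .$$
For large $n$ we also have $\zeta_n/\zeta_{n+1}\le e^{1/(4\sqrt n)}\le1+a_n/4$. Hence, for any $K_2\ge4$, the bound $\|\theta_n-\theta^*\|_2\le K_2\zeta_n$ passes from $n$ to $n+1$. Since $G$ is bounded, a large $K_2$ starts the induction.

Finally, iteration $n$ costs between $N$ and $KN\ell^3$, so $e^{\sqrt n}\le C_n\le Kn^{5/2}e^{\sqrt n}$. Therefore
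$$E\|\theta_{n+1}-\theta^*\|^2\le Kn^3e^{-\eta\sqrt n}\le Kn^{11/2}C_n^{-\eta}\le K(\ln C_n)^{11}C_n^{-\eta}.\qquad\square$$
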